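\documentclass{amsart}
\usepackage{amsmath,amssymb,dsfont}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\cite}{\citet}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MF}{\mathcal{M}_{\mathcal{F}}}
\newcommand{\Bb}{\mathcal{B}_b}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1} }

\begin{document}

\title[Exact conditions for the minimization of divergences]{Necessary and
sufficient conditions for existence and duality in the minimization of
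divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\phi$-projections of a probability measure $P$ on sets of signed
measures which integrate a class $\F$ of functions. Broniatowski and Keziou
proved that projections on closed sets exist under a growth condition on
$\varphi$ and an integrability condition on $\F$. We replace both by one
condition, which can hold for infinite classes without any integrability.
It is necessary and sufficient for the dual equality under all linear
constraints which span $\F$ up to bounded functions. For countable $\F$ it is
also necessary and sufficient for the existence of projections, on these
linear sets or on all bounded closed sets. We further characterize existence
on all closed sets, and we compute the dual value for every feasible family
of linear constraints.
\vspace{2mm}\\
Key words: Minimum Divergences; Maximum Entropy; Moment Problem; Duality Gap;
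Weak Compactness.
\vspace{2mm}\\
MSC (2020) Classification: 49N15; 49J27; 46A20; 94A17.
\end{abstract}

\tableofcontents

\section{Introduction and notation}

\noindent Let $P$ be a probability measure (p.m.) on a measurable space
$(\X,\mathcal{B})$. Let $\varphi:\R\to[0,+\infty]$ be a closed convex function
which vanishes exactly at $1$, and whose domain has endpoints
$a_\varphi<1<b_\varphi$. Neither smoothness nor strict convexity is assumed.
For a signed finite measure $Q$ with density $q$ with respect to $P$, put
\[
\phi(Q,P):=\int\varphi(q)\,dP,
\]
and put $\phi(Q,P):=+\infty$ if $Q$ has no density. The set where
$\phi(\cdot,P)$ is finite is $\dom\phi$. For a set $\Omega$ of measures,
$\phi(\Omega,P)$ is the infimum of $\phi(\cdot,P)$ on $\Omega$. When it is
finite, a minimizer is called a $\phi$-projection of $P$ on $\Omega$. The
Kullback-Leibler ($KL$), modified Kullback-Leibler ($KL_m$) and Hellinger
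divergences come from $x\log x-x+1$, $-\log x+x-1$ and $2(\sqrt{x}-1)^2$,
extended by $+\infty$ to $x<0$. The $\chi^2$-divergence comes from
$(x-1)^2/2$ on $\R$.

The conjugate of $\varphi$ is $\varphi^*$. It is finite everywhere iff
$\varphi(x)/|x|\to\infty$ as $|x|\to\infty$, and we then call $\varphi$
\emph{superlinear}. In every case, convexity gives a constant $c_0$ such that
\begin{equation}\label{growth}
|x|\leq c_0(1+\varphi(x))\ \text{ for all }x,\qquad\text{hence}\qquad
\varphi^*(t)\leq1\ \text{ for }|t|\leq1/c_0.
\end{equation}

Let $\F$ be a class of real measurable functions, and let $\Bb$ be the space
of bounded measurable functions. Write $E:=\langle\F\cup\Bb\rangle$ for their
linear span, $\MF$ for the space of signed finite measures which integrate
$\F$, and $Q(f):=\int f\,dQ$. We view $\MF$ as a subspace of the algebraic
dual $E'$ of $E$. Pointwise convergence on $E$ induces on $\MF$ the topology
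$\tau_\F$ of \cite{BK}. A set $\Omega\subset\MF$ is \emph{bounded} if
$\sup_{Q\in\Omega}|Q(f)|<\infty$ for each $f\in E$.

A family of linear constraints is given by a vector space $V$ of measurable
functions, containing the constants, and by a linear form $\ell$ on $V$ with
$\ell(1)=1$. The constraint set and the dual value are
\[
S(V,\ell):=\{Q\in\M_V:\ Q\ll P,\ Q(v)=\ell(v)\text{ for all }v\in V\},
\]
\[
D(V,\ell):=\sup_{v\in V}\{\ell(v)-\Phi(v)\},\qquad
\Phi(v):=\int\varphi^*(v)\,dP.
\]
We use the notation $D(V,\ell)$ for arbitrary linear forms as well. If
$\M_V\cap\dom\phi$ is nonempty, Fenchel's inequality shows that $\Phi$ is well
defined on $V$, with values in $]-\infty,+\infty]$, and that
$D(V,\ell)\leq\phi(S(V,\ell),P)$. The \emph{dual equality} is
\begin{equation}\label{dualeq}
\phi(S(V,\ell),P)=D(V,\ell).
\end{equation}
Finally, put $\Lambda_V:=\{v\in V:\Phi(v)<\infty\}$ and $\Lambda:=\Lambda_E$.
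These sets are convex.

Our starting point is the following pair of results, from Section 2 and
Theorem 5.1 of \cite{BK}.

\begin{theorem}[Broniatowski and Keziou]\label{thmBK}\
\begin{enumerate}
\item[(1)] Suppose that
\begin{equation}\label{heart}
\varphi\text{ is superlinear, and }\ \Phi(\alpha f)<\infty\
\text{ for all }f\in\F,\ \alpha\in\R.
\end{equation}
Then $P$ has a $\phi$-projection on each closed $\Omega\subset\MF$ with
$\phi(\Omega,P)<\infty$.
\item[(2)] Suppose that $V$ has finite dimension, that $\varphi$ is
differentiable and satisfies
$\varphi(cx)\leq c_1\varphi(x)+c_2|x|+c_3$ for $c$ near $1$, and that $P$ has
a $\phi$-projection on $S(V,\ell)$ with a.e. nonzero density. Then
\eqref{dualeq} holds with dual attainment.
\end{enumerate}
\end{theorem}

\noindent By convexity, \eqref{heart} means that $\Lambda=E$. On the sign of
$\alpha$, see Remark \ref{remsign}.

Part (1) extends results of \cite{Cs75}, and part (2) is close to those of
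\cite{BL91}. The theory has been developed in two directions. For
\emph{finitely many} constraints, \cite{CM} need no integrability. They treat
nonnegative densities and strictly convex integrands, and describe the
minimizers through a modified dual problem. The unmodified equality
\eqref{dualeq} can fail. For \emph{infinitely many} constraints,
\cite{Le01,Le08} obtains existence and the dual equality when $\Lambda_V=V$.
When each $v\in V$ only has a positive multiple in $\Lambda_V$,
\cite{Le03,Le08} identifies the dual value as the minimum of an extended
entropy on the dual of an Orlicz space. Related formulas with singular
measures are in \cite{BL93} and \cite{CGG}, and the link between Orlicz
integrability and compactness of divergence balls is studied by \cite{AH}.
These results leave out infinite families outside the Orlicz space, such as
all moments for $KL$ and a normal law $P$. They also do not identify the
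hypothesis on which existence and duality really depend.

Our goal is to show that this hypothesis is
\begin{equation}\label{A}
\text{every linear form on }E\text{ which is bounded above on }\Lambda
\text{ belongs to }\MF.\tag{A}
\end{equation}
For superlinear $\varphi$ and $\F=\{f_1,f_2,\ldots\}$, condition \eqref{A}
says that $\Phi(\sum\lambda_if_i)$ is finite for a \emph{dense} set of
coefficients, whereas \eqref{heart} asks this for all coefficients
(Proposition \ref{explicit}). The two agree for finite $\F$, and in that case
it is the necessity which is new. For infinite $\F$ they are far apart: for
$KL$ and the class of all polynomials, \eqref{A} holds for every $P$.

Our main result, Theorem \ref{main}, concerns the constraints which span $\F$
up to bounded functions. Condition \eqref{A} is equivalent to the dual equality
for all of them and, when $\F$ is countable, to the existence of projections
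for all of them. As a consequence, Theorem \ref{thmBK}(1) has a converse
(Corollary \ref{allclosed}). Theorem \ref{value} gives the dual value, and so
the duality gap, assuming only feasibility. We make no claim about dual
attainment for infinite families.

The principle that attainment forces compactness is due to \cite{Ja}; see
\cite{Kl} for affine sections of convex sets, and \cite{OR} for linear
perturbations of coercive functions. Our construction follows this principle,
but does not use these theorems. It starts from a splitting argument in the
manner of \cite{KP}.

The paper is arranged as follows. In section 2 we compute the dual value. In
section 3 we state and prove the main theorem. In section 4 we make condition
\eqref{A} explicit, and we return to finitely many constraints.

\section{Fenchel duality under arbitrary linear constraints}

\noindent Whenever a class $\F$ is given, we assume that
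\begin{equation}\label{standing}
\text{there is }Q_0\in\MF\cap\dom\phi\text{ whose density }q_0
\text{ is nonzero }P\text{-a.e.}
\end{equation}
This holds if $P\in\MF$. For countable $\F$, it holds as soon as
$\MF\cap\dom\phi$ is nonempty. Indeed, this is clear if $\varphi(0)=+\infty$.
Otherwise, take $q_0:=(1+\sum_i\epsilon_i|f_i|)^{-1}$, with $\epsilon_i>0$ so
small that the series converges a.e.

The sets
\[
\X_n:=\{1/n\leq|q_0|\leq n,\ \varphi(q_0)\leq n\}
\]
increase to $\X$ up to a null set. A bounded function which vanishes outside
some $\X_n$ is the density of a measure in $\MF$.

\begin{theorem}\label{value}
Let $V$ be a vector space of measurable functions such that
$\M_V\cap\dom\phi$ is nonempty, and let $\ell$ be a linear form on $V$. Then
\begin{equation}\label{formula}
D(V,\ell)=\min_Q\Big\{\phi(Q,P)+\sup_{v\in\Lambda_V}[\ell(v)-Q(v)]\Big\},
\end{equation}
where $Q$ ranges over the measures in $\dom\phi$ which integrate $\Lambda_V$.
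\end{theorem}

\begin{remark}
The supremum in \eqref{formula} is nonnegative, and it vanishes on
$S(V,\ell)$. So, when $D(V,\ell)$ is finite, existence and the dual equality
hold together iff some minimizer in \eqref{formula} lies in $S(V,\ell)$. The
minimizer is unique if $\varphi$ is strictly convex. When $V$ lies in the
Orlicz space, the supremum corresponds to the singular term of the extended
entropy of \cite{Le08}.
\end{remark}

\noindent The proof uses the following Lemma, whose first part is the usual
interchange argument of \cite{Ro68}.

\begin{lemma}\label{approx}
Assume \eqref{standing}.
\begin{enumerate}
\item[(1)] For all $f\in E$, we have
$\Phi(f)=\sup_{Q\in\MF}\{Q(f)-\phi(Q,P)\}$.
\item[(2)] Let $\ell$ be a linear form on a subspace $V$ of $E$, with
$D(V,\ell)<\infty$. For each finite $W\subset V$ and $\eps>0$, there is
$Q\in\MF$ such that
\begin{equation}\label{near}
\phi(Q,P)\leq D(V,\ell)+\eps\quad\text{and}\quad
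|Q(v)-\ell(v)|\leq\eps\ \text{ for all }v\in W.
\end{equation}
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{approx}} (1) Fenchel's inequality gives ``$\geq$''. Let
$x_n(t)$ be the largest maximizer of $tx-\varphi(x)$ on the compact interval
$\{|x|\leq n,\ \varphi(x)\leq n\}$. It is nondecreasing in $t$, hence
measurable. Put $q_n:=x_n(f)$ on $\X_n$ and $q_n:=q_0$ elsewhere. This is the
density of a measure in $\MF\cap\dom\phi$. The functions
$fq_n-\varphi(q_n)$ tend a.e. to $\varphi^*(f)$, and they are bounded below by
the integrable function $fq_0-\varphi(q_0)$. Fatou's Lemma gives ``$\leq$''.

(2) Equip $V'$ with pointwise convergence, so that its topological dual is
$V$. The function $H(\ell'):=\inf\{\phi(Q,P):Q\in\MF,\ Q|_V=\ell'\}$ is
convex, nonnegative and not identically $+\infty$. By (1), its conjugate is
$\Phi|_V$. Hence its lower semi-continuous hull is its biconjugate
$D(V,\cdot)$, which is the claim. $\blacksquare$

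\medskip
We also use the theorem of \cite{BuLo}: \emph{a family of convex norm-bounded
subsets of $L_1(P)$, each closed for convergence in probability, has a common
point if each of its finite subfamilies has one.}

\pf{Theorem \ref{value}} Write $D:=D(V,\ell)$. For $Q$ as in the statement and
$v\in\Lambda_V$, we have $\ell(v)-\Phi(v)\leq\phi(Q,P)+\ell(v)-Q(v)$. This
gives ``$\leq$'', and settles the case $D=+\infty$.

Let $D$ be finite. For finite $W\subset V$ and $0<\eps\leq1$, let $C(W,\eps)$
be the set of densities of the measures $Q\in\M_W$ which satisfy \eqref{near}.
The finite class $W$ satisfies \eqref{standing}, and
$D(\langle W\rangle,\ell)\leq D$. So $C(W,\eps)$ is nonempty by Lemma
\ref{approx}. These sets are convex and form a filter base, and they are
bounded in $L_1(P)$ by \eqref{growth}. Their closures for convergence in
probability are convex, and bounded by Fatou's Lemma. Hence
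\begin{equation}\label{common}
\text{some }q\in L_1(P)\text{ lies in the closure in probability of every }
C(W,\eps).
\end{equation}
Let $Q$ have density $q$, and let $v\in\Lambda_V$. Take
$q_n\in C(\{v\},\eps)$ tending to $q$ a.e. Apply Fatou's Lemma to the
nonnegative functions $\varphi(q_n)+\varphi^*(v)-vq_n$, and let $\eps\to0$.
We get
\[
0\leq\int[\varphi(q)+\varphi^*(v)-vq]\,dP\leq D+\Phi(v)-\ell(v).
\]
The choice $v=0$ shows that $Q\in\dom\phi$. For general $v$, it follows that
$vq$ is integrable and that $\phi(Q,P)+\ell(v)-Q(v)\leq D$. $\blacksquare$

\section{Existence of $\phi$-Projections and dual equality}

\noindent We call the constraints $(V,\ell)$ \emph{admissible} for $\F$ if
$V+\Bb=E$. Thus we prescribe the total mass, the integral of a bounded
perturbation of each $f\in\F$, and the integrals of any further bounded
functions. In that case $\M_V=\MF$. The basic example is
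$V=\langle\F\cup\{1\}\rangle$.

\begin{theorem}\label{main}
Let $\F$ satisfy \eqref{standing}, and consider the following assertions.
\begin{enumerate}
\item[(1)] Condition \eqref{A} holds.
\item[(2)] The dual equality \eqref{dualeq} holds for all admissible
$(V,\ell)$ such that $\phi(S(V,\ell),P)$ is finite.
\item[(3)] $P$ has a $\phi$-projection on every bounded closed
$\Omega\subset\MF$ such that $\phi(\Omega,P)$ is finite.
\item[(4)] $P$ has a $\phi$-projection on $S(V,\ell)$ for all admissible
$(V,\ell)$ such that $\phi(S(V,\ell),P)$ is finite.
\end{enumerate}
Then $(1)\Leftrightarrow(2)\Rightarrow(3)\Rightarrow(4)$. If $\F$ is finite or
countable, the four assertions are equivalent. Under \eqref{A}, equality
\eqref{dualeq} also holds for admissible constraints with
$\phi(S(V,\ell),P)=+\infty$.
\end{theorem}

\noindent We call $P$ \emph{finitely atomic} if $\X$ is a finite union of
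atoms of $P$. Otherwise, $\X$ contains infinitely many disjoint non-null sets.

\begin{corollary}\label{allclosed}
Let $\F$ be a class of any cardinality satisfying \eqref{standing}, and assume
that $P$ is not finitely atomic. The following are equivalent, where only sets
at finite divergence from $P$ are considered.
\begin{enumerate}
\item[(1)] Condition \eqref{heart} holds.
\item[(2)] $P$ has a $\phi$-projection on every closed subset of $\MF$.
\item[(3)] $P$ has a $\phi$-projection on every $S(V,\ell)$ with $V\subset E$.
\item[(4)] The dual equality holds for every $S(V,\ell)$ with $V\subset E$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{remsign}
In \cite{BK}, the integrability in \eqref{heart} is written as
$\int\varphi^*(\alpha|f|)\,dP<\infty$ for $\alpha>0$. This is equivalent when
$a_\varphi\geq0$, but for signed measures both signs are needed. Take
$\varphi(x)=(x-1)^2$ for $x\geq1$, $\varphi(x)=(1-x)^{3/2}$ for $x\leq1$, and
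$\F=\{f\}$ with $0\leq f\in L_2(P)\setminus L_3(P)$. The one-sided condition
holds and $\Phi(-f)=+\infty$. By Corollary \ref{allclosed}, some closed set
carries no projection.
\end{remark}

\begin{remark}
Countability cannot be dropped from Theorem \ref{main}. Take the
$\chi^2$-divergence, $P$ uniform on $[0,1]$, and let $\F$ consist of all
$P$-integrable functions. The densities of measures in $\MF$ form
$L_\infty(P)$ with its weak$^*$ topology, so (3) holds by compactness. But
$\Lambda=L_2(P)$ is a proper subspace of $E$ containing $\Bb$, so \eqref{A}
fails.
\end{remark}

\subsection{Sufficiency of condition (A)}

For $\xi\in E'$, put $\Phi^*(\xi):=D(E,\xi)$. The convex function
$\phi(\cdot,P)$ is lower semi-continuous on $\MF$, and therefore equals its
biconjugate; see Sections 2 and 4 of \cite{BK}. By Lemma \ref{approx}(1), this
means that
\begin{equation}\label{biconj}
\Phi^*(Q)=\phi(Q,P)\quad\text{for all }Q\in\MF.
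\end{equation}
Consequently,
\begin{equation}\label{subadd}
\Phi^*(Q+s)\leq\phi(Q,P)+\sup_\Lambda s\quad\text{for all }Q\in\MF,\ s\in E'.
\end{equation}

\begin{lemma}\label{complete}
Condition \eqref{A} holds iff every $\xi\in E'$ with $\Phi^*(\xi)<\infty$
belongs to $\MF$.
\end{lemma}

\pf{Lemma \ref{complete}} If $s$ violates \eqref{A}, then $Q_0+s\notin\MF$,
and $\Phi^*(Q_0+s)$ is finite by \eqref{subadd}.

Conversely, assume \eqref{A}. By \eqref{growth},
$\Bb\subset\langle\Lambda\rangle$. So a linear form which vanishes on
$\Lambda$ is a measure which vanishes on $\Bb$, and it is zero. Thus
$\langle\Lambda\rangle=E$. If $\Phi^*(\xi)<\infty$, Theorem \ref{value} gives
a measure $Q$ which integrates $\Lambda$, hence $E$, and such that $\xi-Q$ is
bounded above on $\Lambda$. By \eqref{A}, $\xi\in\MF$. $\blacksquare$

\pf{Theorem \ref{main}, sufficiency} $(1)\Rightarrow(3)$. Let
$\phi(\Omega,P)<c<\infty$. By Lemma \ref{complete} and \eqref{biconj}, the set
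$\{Q\in\MF:\phi(Q,P)\leq c\}$ equals $\{\Phi^*\leq c\}$, which is closed in
$E'$. Its intersection with $\Omega$ is nonempty, bounded and closed in $E'$,
hence compact by Tychonoff's theorem. The lower semi-continuous function
$\phi(\cdot,P)$ attains its minimum there.

$(3)\Rightarrow(4)$. Each $f\in E$ is a sum $v+h$ with $v\in V$ and $h\in\Bb$,
and $Q(f)=\ell(v)+Q(h)$ on $S(V,\ell)$. By \eqref{growth}, the closed set
$S(V,\ell)\cap\{\phi(\cdot,P)\leq c\}$ is bounded, and (3) applies to it.

$(1)\Rightarrow(2)$, and the last assertion. We may assume that $D(V,\ell)$ is
finite. By Lemma \ref{approx}, the sets of $Q\in\MF$ satisfying \eqref{near}
form a filter base. Take a finer ultrafilter. For $f=v+h$ as above, $Q(f)$ is
bounded on the set given by $W=\{v\}$ and $\eps=1$, so it has a finite limit
$\xi(f)$. The linear form $\xi$ extends $\ell$. Passing to the limit in
$Q(f)-\Phi(f)\leq\phi(Q,P)$ gives $\Phi^*(\xi)\leq D(V,\ell)$. By Lemma
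\ref{complete} and \eqref{biconj}, $\xi\in S(V,\ell)$ and
$\phi(\xi,P)\leq D(V,\ell)$. $\blacksquare$

\subsection{Necessity for the dual equality}\label{secbase}

In this subsection and the next, we assume that \eqref{A} fails. Then $P$ is
not finitely atomic. Indeed, a linear form bounded above on $\Lambda$ vanishes
on $P$-null functions, and for finitely atomic $P$ every such form is a
measure.

We first construct a measure $R\in\MF\cap\dom\phi$ of total mass one, and
disjoint non-null sets $U_1,U_2$ inside some $\X_k$, such that the density $r$
of $R$ satisfies
\begin{equation}\label{base}
a_\varphi<r<b_\varphi\ \text{ a.e.},\qquad r=1\text{ on }U:=U_1\cup U_2,
\qquad r/q_0\text{ is bounded}.
\end{equation}
Put $p:=q_0+(1-q_0)|q_0|/(1+|q_0|)$. Then $a_\varphi<p<b_\varphi$,
$|p|\leq2|q_0|$ and $\varphi(p)\leq\varphi(q_0)$. Choose $U_1,U_2$ with
$P(U)<1$. Let $r$ be $1$ on $U$, $p$ outside $\X_n$, and on $\X_n\setminus U$
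the constant which gives total mass one. This constant tends to $1$, so any
large $n$ will do.

Let $e$ be a positive multiple of $\one_{U_1}/P(U_1)-\one_{U_2}/P(U_2)$, so
small that $a_\varphi<1+3e<b_\varphi$. Let $R_{\rho,\tau}$ have density
$r+\rho\one_U/P(U)+\tau e$, and put $\Psi_\rho(\tau):=\phi(R_{\rho,\tau},P)$.
The total mass of $R_{\rho,\tau}$ is $1+\rho$. For $\rho$ near $0$ and
$0\leq\tau\leq3$, the function $\Psi_\rho(\tau)$ is finite, jointly
continuous, and convex in $\tau$. Moreover, $\Psi_0(0)<\Psi_0(1)$.

\pf{Theorem \ref{main}, $(2)\Rightarrow(1)$} Let $s\notin\MF$ be bounded above
on $\Lambda$. Put $\xi:=R_{-\eps s(1),0}+\eps s$, so that $\xi(1)=1$ and
$\xi\notin\MF$. For small $\eps>0$ we have $\xi(e)\neq R_{0,1}(e)$, and
$\Phi^*(\xi)<\Psi_0(1)$ by \eqref{subadd}.

Let $V$ be the kernel of $\xi-R_{0,1}$, and let $\ell:=\xi|_V$. Then $1\in V$
and $V+\R e=E$, so $(V,\ell)$ is admissible. If $Q\in S(V,\ell)$, then
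$Q-R_{0,1}$ is a multiple of $\xi-R_{0,1}$. Since $\xi\notin\MF$, this multiple
is zero. Therefore $S(V,\ell)=\{R_{0,1}\}$, and
\[
D(V,\ell)\leq\Phi^*(\xi)<\Psi_0(1)=\phi(S(V,\ell),P)<\infty.\quad\blacksquare
\]

\subsection{Necessity for the existence of projections}

Now let $\F=\{f_1,f_2,\ldots\}$, with repetitions allowed. We first show that
a fixed amount of some moment can be carried, at bounded cost, by each set of
a disjoint sequence.

\begin{lemma}\label{escape}
There are $f_0\in E$, disjoint non-null sets $B_j$, each inside some $\X_k$,
and bounded functions $y_j$ vanishing outside $B_j$, such that
\begin{enumerate}
\item[(1)] $K:=\sup_j\int_{B_j}\varphi(r+y_j)\,dP$ is finite;
\item[(2)] $\mu(f):=\lim_j\int fy_j\,dP$ exists in $\R$ for
$f=1,f_0,f_1,\ldots$, and $\mu(f_0)\neq0$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{escape}} We first find $\xi\in E'$, $Q\in\MF$ with density $q$,
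$f_0\in E$, and measures $Q_n$ integrating $f_0,\ldots,f_n$, such that
$\sup_n\phi(Q_n,P)<\infty$ and
\begin{equation}\label{defect}
q_n\to q\text{ a.e.},\qquad Q_n(f)\to\xi(f)\text{ for }f=1,f_0,f_1,\ldots,
\qquad\xi(f_0)\neq Q(f_0).
\end{equation}

Suppose that $\langle\Lambda\rangle=E$. By Lemma \ref{complete}, there is
$\xi\notin\MF$ with $\Phi^*(\xi)<\infty$. Let $Q$ be given by \eqref{common}
for $(V,\ell)=(E,\xi)$. It integrates $\Lambda$, so $Q\in\MF$, and
$\xi(f_0)\neq Q(f_0)$ for some $f_0\in E$. Choose
$q_n\in C(\{1,f_0,\ldots,f_n\},1/n)$ with $P(|q_n-q|>2^{-n})\leq2^{-n}$.

Suppose that $\langle\Lambda\rangle\neq E$. Take $s\neq0$ in $E'$ vanishing on
$\Lambda$, and hence on $\Bb$. Choose $f_0\in\F$ with $s(f_0)\neq0$, and put
$Q:=R$ and $\xi:=R+s$. Consider the convex set
\[
\big\{(\tilde q,\tilde Q(f_0),\ldots,\tilde Q(f_n)):\ \tilde Q\in\MF,\
\phi(\tilde Q,P)\leq\Phi^*(\xi)+1\big\}\subset L_1(P)\times\R^{n+1}.
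\]
By Lemma \ref{approx}, the point $(r,\xi(f_0),\ldots,\xi(f_n))$ lies in its
weak closure, hence in its norm closure. Approximating this point within
$2^{-n}$ gives \eqref{defect}.

In both cases, put $B_n':=\{|q_n-q|>|q_0|\}$. Then $\one_{B_n'}\to0$ a.e. By
dominated convergence, $\int_{\X\setminus B_n'}fq_n\,dP\to Q(f)$ and
$\int_{B_n'}fr\,dP\to0$ for all $f\in E$. Hence
\[
\int_{B_n'}f(q_n-r)\,dP\longrightarrow\mu(f):=\xi(f)-Q(f)\qquad
\text{for }f=1,f_0,f_1,\ldots
\]
The function $w_n:=(1+|f_0|+\cdots+|f_n|)|q_n-r|$ is integrable, and
$P(B_n')\to0$. So we can choose indices $n_j$ increasing so fast that the
integral of $w_{n_j}$ over $\bigcup_{i>j}B'_{n_i}$ is at most $1/j$. Put
\[
B_j:=\Big(B'_{n_j}\setminus\bigcup_{i>j}B'_{n_i}\Big)\cap\X_{k}\cap
\{|q_{n_j}|\leq k\},\qquad y_j:=(q_{n_j}-r)\one_{B_j},
\]
with $k=k(j)$ so large that the integral of $w_{n_j}$ over
$B'_{n_j}\setminus B_j$ is at most $2/j$. Then (1) and (2) hold. Since
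$\mu(f_0)\neq0$, only finitely many $B_j$ are null, and we discard them.
$\blacksquare$

\medskip
We now construct a linear set in which the amount $\mu$ has to be shared among
the sets $B_j$, and in which it always pays to move part of it to a later set.

\pf{Theorem \ref{main}, $(4)\Rightarrow(1)$}

\emph{Step 1: normalization.} Discard finitely many $B_j$ and shrink
$U_1,U_2$, so that $U$ meets no $B_j$. Define $e$ and $\Psi$ from these new
sets. Multiplying all $y_j$ by a constant in $]0,1]$ preserves the conclusions
of Lemma \ref{escape}, by convexity. We may thus assume that $\rho:=-\mu(1)$
is so small that $\Psi_\rho$ is finite and continuous on $[0,3]$, and
\[
\nu:=\Psi_\rho(1)-\Psi_\rho(0)>0.
\]
Then each chord of $\Psi_\rho$ within $[1,3]$ has slope at least $\nu$.

The functions $\psi_j(t):=\int_{B_j}\varphi(r+ty_j)\,dP$ are convex and
nonnegative, with $\psi_j(0)\to0$ and $\psi_j(1)\leq K$. After passing to a
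subsequence, they converge locally uniformly on $]0,1[$ to a convex function
$\psi$ with $0\leq\psi(t)\leq Kt$; see Theorem 10.9 of \cite{Ro70}. Put
$\sigma:=\lim_{t\downarrow0}\psi(t)/t$. Each chord of $\psi$ has slope at least
$\sigma$.

\emph{Step 2: auxiliary functions.} These will make the constraints
admissible. For each odd $j$, take a non-null subset of $B_j$ on which $r$
stays in a compact subset of $]a_\varphi,b_\varphi[$. Arrange these subsets in
disjoint groups, the $n$-th of which has $n+3$ members and union $Y_n$
($n\geq1$). By counting dimensions, some nonzero combination $e_n$ of the
indicators in the $n$-th group satisfies
\[
\int fe_n\,dP=0\quad\text{for }f=1,f_0,\ldots,f_n.
\]
Put $\beta_n(t):=\int_{Y_n}\varphi(r+te_n)\,dP$. Scale $e_n$ so that
$\eps_n:=\|e_n\|_1/2\leq1/n$, so that $r\pm e_n$ stays on $Y_n$ in a compact
subset of $]a_\varphi,b_\varphi[$, and so that $\beta_n\leq\beta_n(0)+1/n$ on
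$[-1,1]$. Since $\beta_n$ is convex, we can choose the sign of $e_n$ so that
$\beta_n$ is nondecreasing on $[0,1]$. Note that $\beta_n(0)\to0$. Put
\[
L:=\Psi_\rho(3)+K+\phi(R,P)+2,\qquad N:=c_0(1+L)+\|r\|_1,\qquad
\delta_n:=\frac{\eps_n}{2N}.
\]
Then $N\geq1$, and by \eqref{growth}, $\|q-r\|_1\leq N$ whenever
$\phi(Q,P)\leq L$.

\emph{Step 3: the constraints.} For even indices $j_1<j_2<\cdots$, put
$T_n:=B_{j_n}\cup Y_n$ and
\[
z_n:=y_{j_n}+e_n+\Big(\mu(1)-\int y_{j_n}\,dP\Big)\frac{\one_{Y_n}}{P(Y_n)},
\qquad\kappa_n(t):=\int_{T_n}\varphi(r+tz_n)\,dP.
\]
Then $\int z_n\,dP=\mu(1)$. If $n$ is fixed and $j_n\to\infty$, the last term
of $z_n$ tends uniformly to $0$, and $\kappa_n$ tends to $\psi+\beta_n$ on
$]0,1[$. So we can choose the $j_n$ successively so large that
\begin{enumerate}
\item[(a)] $\|z_n\|_1\geq\eps_n$, and $|\int f_iz_n\,dP-\mu(f_i)|\leq\eps_n$
for $0\leq i\leq n$;
\item[(b)] the chord of $\kappa_n$ on $[2^{-n-2},2^{-n-1}]$ has slope at least
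$\sigma-\nu\delta_n/2$;
\item[(c)] $0\leq\kappa_n-\psi_{j_n}\leq\beta_n(0)+2/n$ on $[0,1]$.
\end{enumerate}
By (c), $\kappa_n\to\psi$ locally uniformly on $]0,1[$.

Let $Q^{(n)}:=R_{\rho,2}+(\delta_ne+z_n)P$. This measure belongs to $\MF$, it
has total mass one, and $\phi(Q^{(n)},P)\leq L$. Let $V$ be the space of all
$v\in E$ for which $Q^{(n)}(v)$ does not depend on $n$, and let $\ell(v)$ be
the common value. Then $\phi(S(V,\ell),P)\leq L$.

The functions $h_n:=\operatorname{sign}(z_n)/\|z_n\|_1$ have disjoint
supports, vanish on $U$, and satisfy $|h_n|\leq1/\eps_n$. For $i\geq0$, put
\[
\tilde f_i:=f_i-\sum_n\Big(\int f_i(\delta_ne+z_n)\,dP-\mu(f_i)\Big)h_n.
\]
By (a), the coefficients are $O(\eps_n)$, so $\tilde f_i-f_i$ is bounded.
Moreover,
\begin{equation}\label{tilde}
\int\tilde f_i(\delta_ne+z_n)\,dP=\mu(f_i)\quad\text{for all }n.
\end{equation}
Hence $\tilde f_i\in V$, and $(V,\ell)$ is admissible.

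\emph{Step 4: the feasible measures.} Let $Q\in S(V,\ell)$ with
$\phi(Q,P)\leq L$, and let $d$ be the density of $Q-R_{\rho,2}$. If a bounded
function $v$ is orthogonal to every $\delta_ne+z_n$, then $v\in V$ and
$\int vd\,dP=0$. Apply this to functions supported on $U$, on a single $T_n$,
or outside all these sets. We obtain
\[
d=\tau e+\sum_nt_nz_n\quad\text{a.e.}
\]
for some real numbers $\tau$ and $t_n$. By (a),
$\sum\eps_n|t_n|\leq\|q-r\|_1\leq N$. The choice
$v=e/\int e^2dP-\sum\delta_nh_n$ gives $\tau=\sum\delta_nt_n$, so
$|\tau|\leq1/2$. By \eqref{tilde} and dominated convergence, the constraint
given by $\tilde f_0$ reads
\[
\mu(f_0)=\int\tilde f_0\,d\,dP=\mu(f_0)\sum_nt_n.
\]
Thus $\sum t_n=1$. In particular $t_m\to0$, and $t_n\geq2^{-n}$ for some $n$,
which we fix.

\emph{Step 5: $Q$ is not a projection.} For $0<\eta\leq2^{-n-1}$ and $m>n$,
the measure $Q_m:=Q+\eta(Q^{(m)}-Q^{(n)})$ lies in $S(V,\ell)$. It differs
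from $Q$ only on $T_n$, $T_m$ and $U$, so
\begin{align*}
\phi(Q_m,P)-\phi(Q,P)={}&[\kappa_n(t_n-\eta)-\kappa_n(t_n)]
+[\kappa_m(t_m+\eta)-\kappa_m(t_m)]\\
&+[\Psi_\rho(2+\tau-\eta\delta_n+\eta\delta_m)-\Psi_\rho(2+\tau)].
\end{align*}
Since $t_n-\eta\geq2^{-n-1}$, convexity and (b) bound the first bracket by
$-\eta(\sigma-\nu\delta_n/2)$. As $m\to\infty$, the second bracket has upper
limit at most $\psi(\eta)$, because $\kappa_m\geq0$ and $t_m\to0$. The limit of
the third bracket is at most $-\eta\nu\delta_n$. Therefore
\[
\limsup_{m\to\infty}\phi(Q_m,P)-\phi(Q,P)\leq
\eta\Big(\frac{\psi(\eta)}{\eta}-\sigma-\frac{\nu\delta_n}{2}\Big),
\]
which is negative for small $\eta$. Hence $P$ has no $\phi$-projection on
$S(V,\ell)$. This completes the proof of Theorem \ref{main}. $\blacksquare$

\pf{Corollary \ref{allclosed}} Assume (1), that is, $\Lambda=E$. Then
\eqref{A} holds for $\F$, and also for each subspace $V\subset E$ taken as the
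class. Theorem \ref{main} gives (3) and (4). The level sets of
$\phi(\cdot,P)$ are closed, and they are bounded because
$\pm Q(f)\leq\phi(Q,P)+\Phi(\pm f)$. So (2) follows from Theorem
\ref{main}(3).

Assume that (1) fails. We find $f\in E$ such that the class $\{f\}$ violates
\eqref{A}.

(i) If $\varphi$ is superlinear, then $\Bb\subset\Lambda$. Take
$f\in E\setminus\Lambda$, and put $s(\alpha f+h):=\alpha$ for $h\in\Bb$. If
$\alpha f+h\in\Lambda$ with $\alpha>1$, then $f$ is a convex combination of
$\alpha f+h$ and $-h/(\alpha-1)$, which is impossible. So $s\leq1$ on
$\Lambda\cap(\R f+\Bb)$. The form $s$ is nonzero and vanishes on $\Bb$, so it
is not a measure.

(ii) Otherwise, $\dom\varphi^*$ is bounded above or below. Take $f=0$ and
disjoint non-null sets $A_n$. For $h\in\Bb$, let $s(h)$ be the limit of
$\int_{A_n}h\,dP/P(A_n)$ along a free ultrafilter. Then $s$ or $-s$ is bounded
above on $\Lambda\cap\Bb$, and $s$ is not countably additive.

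Theorem \ref{main}, applied to $\{f\}$, shows that (3) and (4) fail. Carry out
its proof with the measure $Q_0$ given for $\F$. By \eqref{base}, the measures
$Q^{(n)}$ then belong to $\MF$. Hence Step 5 takes place within the closed set
$S(V,\ell)\cap\MF$, and (2) fails too. $\blacksquare$

\section{Applications to sets defined by linear constraints}

\subsection{On infinite families of constraints}

\begin{proposition}\label{explicit}
Assume \eqref{standing}.
\begin{enumerate}
\item[(1)] Let $\varphi$ be superlinear and $\F=\{f_1,f_2,\ldots\}$. Then
\eqref{A} holds iff, for every finitely supported sequence $\lambda$ and all
numbers $\eps_i>0$, there is a finitely supported $\lambda'$ such that
\[
|\lambda_i'-\lambda_i|\leq\eps_i\text{ for all }i\quad\text{and}\quad
\int\varphi^*\Big(\sum_i\lambda_i'f_i\Big)dP<\infty.
\]
\item[(2)] Let $\varphi$ be superlinear. Then \eqref{A} holds if, for each
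$f\in\F$, there is $w\in E$ such that $\Phi(\alpha f-w)<\infty$ for all
$\alpha\in\R$.
\item[(3)] Suppose that $a_\varphi\geq0$ and $\varphi$ is not superlinear, as
for $KL_m$ and Hellinger. Then \eqref{A} holds iff every linear form on $E$
which is nonnegative on the a.e. nonnegative functions belongs to $\MF$.
\end{enumerate}
\end{proposition}

\pf{Proposition \ref{explicit}} For superlinear $\varphi$, a linear form
bounded above on $\Lambda$ vanishes on $\Bb$. So \eqref{A} says that every such
form $s$ is zero. In (2), $\alpha s(f)-s(w)$ is bounded above in $\alpha$, so
$s(f)=0$. This proves (2).

For (1), let $\Lambda_0$ be the convex set of finitely supported $\lambda$ with
$\sum\lambda_if_i\in\Lambda$. The boxes $\{|\lambda_i|\leq\eps_i\}$ define a
locally convex topology on the finitely supported sequences, for which all
linear forms are continuous. By the Hahn-Banach theorem, $\Lambda_0$ is dense
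iff no nonzero linear form is bounded above on it. A nonzero form on $E$ which
is bounded above on $\Lambda$ induces such a form.

Conversely, a form bounded above on $\Lambda_0$ vanishes whenever
$\sum\lambda_if_i$ is bounded. So it defines a form on $E$ which vanishes on
$\Bb$. If $\sum\lambda_if_i+h\in\Lambda$ with $h\in\Bb$, averaging with $-h$
shows that $\lambda/2\in\Lambda_0$. Hence this form is bounded above on
$\Lambda$.

In (3), we have
$\{f\in E:f\leq0\text{ a.e.}\}\subset\Lambda\subset\{f\in E:f\leq b\text{ a.e.}\}$,
where $b:=\sup\dom\varphi^*$ is finite. So the forms bounded above on
$\Lambda$ are exactly the nonnegative ones. $\blacksquare$

\medskip
The domination in (2) is a variant of the notion of adapted space; see
\cite{Ch}.

\begin{example}[The full moment problem]
Let $\F$ be the class of monomials on $\R^d$, and let $P$ be any p.m. Let
$\varphi$ be superlinear with domain $[0,+\infty[$. The function
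$\alpha f-f^2$ is bounded above and $\varphi^*$ is nondecreasing, so (2)
applies. Thus \eqref{dualeq} holds for every moment sequence, with a supremum
over polynomials, and a projection exists whenever this supremum is finite.
The p.m. $P$ need not have any moment.

The same conclusion holds for $KL_m$ and Hellinger when $\X=\mathbb{Z}^d$,
under \eqref{standing}. Indeed, let $s$ be a nonnegative form and $f\in E$.
There is a polynomial $w$ with $|f|\one_{\{|x|>n\}}\leq w/n^2$ for all $n$.
Hence $s(f)=\lim_n\sum_{|x|\leq n}f(x)s(\one_{\{x\}})$. Applying this to a
polynomial above $|f|$ shows that the series converges absolutely. So
$s\in\MF$, and (3) applies.
\end{example}

\begin{example}[Condition \eqref{A} without domination]
Take $KL$ on $\X=\{1,2,\ldots\}^2$, with $P(i,j)$ proportional to
$2^{-i}j^{-2}$. For $k\geq1$, put $f_k(i,j):=j^k$ if $i<k$, and
$f_k(i,j):=i^kj$ if $i\geq k$. Any $w\in E$ is $O(j)$ along each row of
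sufficiently large index $i$. So $\Phi(\alpha f_1-w)=+\infty$ for large
$\alpha$, and the hypothesis of (2) fails.

However, for $\eps,\eps'>0$ and $n>\max(k+1,1/\eps)$, the function
$\pm f_k-\eps f_{k+1}-\eps'f_n$ is bounded above, so its positive multiples lie
in $\Lambda$. If $s$ is bounded above on $\Lambda$, we get
$|s(f_k)|\leq\eps s(f_{k+1})+\eps's(f_n)$. Letting $\eps'\to0$ and then
$\eps\to0$ gives $s(f_k)=0$. Hence \eqref{A} holds.
\end{example}

\subsection{On finite families of constraints}

The next result decides, for each of the power divergences considered in
\cite{BK}, when the dual equality holds for all finite families. Part (1)
contains Theorem \ref{thmBK}(2). It is the classical qualification argument
of \cite{BL91} and \cite{CM}, and we include it for comparison.

\begin{theorem}\label{finite}\
\begin{enumerate}
\item[(1)] Let $V$ have finite dimension. If some
$Q\in S(V,\ell)\cap\dom\phi$ satisfies $a_\varphi<q<b_\varphi$ a.e., then
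\eqref{dualeq} holds with dual attainment. In particular, this is so whenever
$\dom\varphi$ is open and $\phi(S(V,\ell),P)$ is finite.
\item[(2)] Let $\varphi$ be strictly convex with domain $[0,+\infty[$. Assume
\eqref{standing}, and that $P$ is not finitely atomic. Then \eqref{dualeq}
holds for all finite dimensional $V\subset E$ and all $\ell$ with
$\phi(S(V,\ell),P)<\infty$ iff \eqref{heart} holds. Otherwise, it already fails
with two constraints besides the total mass.
\end{enumerate}
\end{theorem}

\pf{Theorem \ref{finite}} (1) The form $\ell$ vanishes on the $P$-null
functions of $V$. Let the vector $g$ be a basis of $V$ modulo these functions.
There is a set $Y$ on which $g$ is bounded, on which $q$ stays in a compact
subset of $]a_\varphi,b_\varphi[$, and for which $\int_Ygg^TdP$ is invertible.
Consider the densities $q+c^Tg\one_Y$ for small $c$. They show that the convex
function $H(a):=\inf\{\phi(\tilde Q,P):\tilde Q(g)=a\}$ is finite near
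$a=\ell(g)$. So $H$ has a subgradient $\lambda$ there. By Lemma
\ref{approx}(1), $H(\ell(g))=\ell(\lambda^Tg)-\Phi(\lambda^Tg)$.

(2) Sufficiency follows from Corollary \ref{allclosed}. Suppose that
\eqref{heart} fails, and take $f$ and $s$ from the proof of that Corollary. In
both cases $s$ is bounded above, say by $\sigma$, on $\Lambda\cap(\R f+\Bb)$.
We choose a union $U$ of two disjoint non-null sets $U_1,U_2$, and functions
$f_0$ and $g_1$, as follows.
\begin{itemize}
\item In case (i), take $U$ on which $f$ is bounded. Put $f_0:=f\one_{U^c}$
and $g_1:=\one_{U^c}$.
\item In case (ii), take $U$ and the sets $A_n$ disjoint. Put
$f_0:=\one_{U^c}$. Let $g_1$ be $0$ on $U$, $1/n$ on $A_n$, and $1$ elsewhere.
\end{itemize}
Let $e$ be a small positive multiple of
$\one_{U_1}/P(U_1)-\one_{U_2}/P(U_2)$. Then $s(f_0)=1$ and $s(g_1)=s(e)=0$.
Put $Q':=P(\cdot\mid U)$ and $Q'':=Q'+eP\geq0$. By strict convexity,
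$\phi(Q',P)<\phi(Q'',P)<\infty$.

For $t>0$, let $V:=\langle1,g_1,e+tf_0\rangle$ and $\ell:=Q''|_V$. A measure in
$S(V,\ell)\cap\dom\phi$ is nonnegative and carried by $U$, and it gives $U_1$
and $U_2$ the same masses as $Q''$. By Jensen's inequality,
$\phi(S(V,\ell),P)=\phi(Q'',P)$. On the other hand, with $\eps:=Q''(e)/t>0$,
the form $(1-\eps s(1))Q'+\eps s$ agrees with $\ell$ on $V$. Hence
\[
D(V,\ell)\leq\phi\big((1-\eps s(1))Q',P\big)+\eps\sigma.
\]
The right side tends to $\phi(Q',P)$ as $t\to\infty$, so there is a gap for
large $t$. $\blacksquare$

\begin{example}[Computing a gap]
Take $KL$ on $\X=\{0,1\}\times\R$, with coordinates $(x,y)$. Under $P$, let $x$
be uniform. Let $y$ be standard normal given $x=0$, and have density
$e^{-|y|}/2$ given $x=1$. Impose $Q(1)=1$, $Q(x)=0$ and $Q(y)=\theta$. The
projection exists, and its divergence is $\log2+\theta^2/2$. Here
$\Lambda_V=\{\lambda_0+\lambda_1x+\lambda_2y:|\lambda_2|<1\}$, so Theorem
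\ref{value} gives
\[
D(V,\ell)=\log2+\min_{u\in\R}\{u^2/2+|\theta-u|\}.
\]
The duality gap is therefore $0$ for $|\theta|\leq1$, and $(|\theta|-1)^2/2$
for $|\theta|>1$.
\end{example}

\end{document}
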